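# The Minimum Width of the Bias Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias classifier labels an input by the constant term of the affine piece of a ReLU network at that input. It is known to be universal outside a set of small volume when the width is unrestricted. We determine exactly how narrow it can be. With unrestricted depth, bias parts approximate every continuous map $[0,1]^n\to\mathbb R^m$ uniformly if and only if the width is at least $\max(n,m+1)$. The least width at which they separate arbitrary disjoint compact classes is $\max(n,2)$. Thus, for $n\ge2$, bias classifiers of width $n$ approach the optimal adversarial accuracy for every distribution and budget, whereas ordinary ReLU networks need width $n+1$. The construction uses the linear mask that was introduced to hide gradients. For $m<n$, every $C^1$ map plus a sufficiently large linear map of rank $m$ can be approximated, together with its Jacobian, at width $n$. These are existence results, and our depth bound is exponential in $n$.

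## 1 Introduction

Let $\mathbb I=[0,1]$. Near almost every $x\in\mathbb I^n$, a ReLU network $\mathcal F:\mathbb I^n\to\mathbb R^m$ is affine:
$$\mathcal F(x)=\mathcal J_{\mathcal F}(x)\,x+\mathcal B_{\mathcal F}(x).$$
The paper *Information-theoretically Safe Bias Classifier Against Adversarial Attacks*, cited below as [BC], classifies with the bias part $\mathcal B_{\mathcal F}$. Its Theorem 4 shows that any classification function agrees with some bias classifier outside a set of small volume. It then adds a large random linear term $W_Rx$, which we call a *mask*. The mask changes the gradient and preserves the bias part.

That universality theorem leaves the width unbounded. It also does not control where the exceptional set lies, so it gives no bound on adversarial accuracy. The main problem left open in [BC] is to find network structures that suit the bias classifier.

For ordinary networks, width imposes a barrier that depth cannot remove. At width $n$, no decision region can be enclosed by another (Hanin & Sellke, 2017; Johnson, 2019; Beise et al., 2021). This suggests the following question.

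**Question. How narrow can a universal bias classifier be if it must be correct at every point of a robust neighborhood? Can it be narrower than an ordinary network?**

We answer both parts for feed-forward ReLU networks of unrestricted depth without skip connections.

First, the minimum width for uniform approximation by the bias part is exactly $\max(n,m+1)$, for all $n$ and $m$ (Theorem 3). When $m<n$, this is strictly below the minimum width for the network output.

Second, the minimum width for separating disjoint compact classes is exactly $\max(n,2)$, for any number $m\ge2$ of classes (Theorem 4). This is also the width needed to approach the optimal adversarial accuracy on all distributions (Corollary 5). When $n\ge 2$, we give a finite dataset that a bias classifier of width $n$ classifies robustly and that no ordinary network of width $n$ does.

Finally, masks have a second use. A network of width $n$ cannot approximate every smooth function, but it can approximate every smooth scalar function plus a large mask, together with the derivative, when $n\ge2$ (Theorem 7). Taking the bias part then removes the mask. For two classes, the same networks can be made to give a uniformly random FGSM direction (Corollary 9).

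Table 1: Minimum width at unrestricted depth.

| Quantity used | Uniform approximation, $\mathbb I^n\to\mathbb R^m$ | Separating compact classes |
|---|---|---|
| Output $\mathcal F$ (earlier work) | between $\max(n+1,m)$ and $n+m$ | $n+1$ |
| Bias part $\mathcal B_{\mathcal F}$ (this paper) | $\max(n,m+1)$ | $\max(n,2)$ |

## 2 Related Work

**Minimum Width.** Hanin & Sellke (2017) proved that uniform approximation by ReLU networks needs width $n+1$ and that width $n+m$ suffices. Their upper bound also gives separation of compact classes at width $n+1$; see Ren & Lim (2026). Further bounds for vector outputs appear in Hwang (2023), Yang et al. (2025) and Chu & Weinkove (2026).

Narrower networks are known under other changes to the model. For $L^p$ approximation on a cube, the minimum ReLU width is $\max(n,m,2)$ (Kim et al., 2024), but this gives no guarantee at individual points. For uniform approximation, adding step activations gives $\max(n+1,m)$ (Park et al., 2021), and adding floor activations gives $\max(n,m,2)$ (Cai, 2023). Our networks use only ReLU, and our bounds hold at every input.

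**Bias Classifiers and Robust Memorization.** The bias classifier and the mask are due to Yu & Gao (2021), an earlier version of [BC]. We know of no previous determination of its minimum width. For ordinary networks, Yu et al. (2024) showed that optimal robust memorization needs width at least $n$. Egosi et al. (2025) gave constructions of width $n+6$, with depth bounds much better than ours.

**Techniques.** Cutting small caps from convex sets is used by Hanin & Sellke (2017). Realizing an oblique projection onto a half-space by one layer of width $n$ appears in Kim et al. (2024). Our mesh uses tent pitching from numerical analysis (Üngör & Sheffer, 2002; Erickson et al., 2005). We keep the advancing front convex and then deform the mesh so that a narrow network follows it exactly, which lets us control the Jacobian. Our output-dimension lower bound examines the last inactive neuron, in the spirit of Park et al. (2021), after a projective change of variables that integrates the bias part.

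## 3 Bias Classifiers of Minimum Width

In this section, we fix the definitions and state the width theorems.

### 3.1 Networks and bias parts

A network has the form
$$x_0=x,\qquad x_l=\operatorname{ReLU}(W_lx_{l-1}+b_l)\in\mathbb R^{n_l}\quad(l\in[L]),\qquad \mathcal F(x)=W_{L+1}x_L+b_{L+1}.$$
Its width is $\max_{l\in[L]}n_l$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm.

**Definition 1.** *A piece of $\mathcal F$ at $x$ is an affine map $u\mapsto Ju+B$ that equals $\mathcal F$ on an open subset of $\mathbb I^n$ whose closure contains $x$. We write $\mathcal J_{\mathcal F}(x)=J$ and $\mathcal B_{\mathcal F}(x)=B$. If there are several pieces at $x$, every assertion about these quantities must hold for all of them.*

**Remark 2.** For continuous $f$, the bound $\|\mathcal B_{\mathcal F}-f\|\le\varepsilon$ holds everywhere if and only if it holds almost everywhere. The same applies to Jacobians.

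The bound also passes to a face $\mathbb I^k\times\{0\}$. Indeed, finitely many closed $n$-dimensional polyhedra on which $\mathcal F$ is affine cover the cube. Almost every point of the face has a relative neighborhood inside one of them, and setting variables to zero preserves the constant term.

Our upper bounds also hold for the bias computed by backpropagation with $\operatorname{ReLU}'(0)=0$, including at kinks (Remark 14).

### 3.2 Minimum width for uniform approximation

**Theorem 3.** *Let $n,m,w\ge1$. The following are equivalent.*

1. *For every continuous $f:\mathbb I^n\to\mathbb R^m$ and $\varepsilon>0$, some network of width at most $w$ satisfies $\|\mathcal B_{\mathcal F}(x)-f(x)\|\le\varepsilon$ for all $x\in\mathbb I^n$.*
2. *$w\ge\max(n,m+1)$.*

**Proof Idea.** For sufficiency, we choose $G$ with $G-\mathcal J_Gx\approx f$ and approximate $G$ plus a mask. This is done in Section 4.2.

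For necessity, a first layer with fewer than $n$ neurons ignores a direction. To rule out width $m$, we restrict to a ray and use
$$\frac{d}{ds}\big[s\,\mathcal F(x/s)\big]=\mathcal B_{\mathcal F}(x/s).$$
The target therefore determines a curve in $\mathbb R^{m+1}$ up to translation and small error. At width $m$, the last inactive neuron gives a supporting hyperplane containing a tangent of this curve. We choose a curve for which this is impossible. The details are in Appendix B.

### 3.3 Minimum width for robust classification

A score map *separates* sets $K_1,\dots,K_m$ if its $i$-th coordinate is strictly the largest at every point of $K_i$.

**Theorem 4.** *Let $m\ge2$. The least width at which bias parts separate every family of pairwise disjoint compact sets $K_1,\dots,K_m\subset\mathbb I^n$ is $\max(n,2)$.*

*Proof.* Choose a continuous function $f$ equal to $i$ on $K_i$. Theorem 3 gives a scalar network $\mathcal N$ of width $\max(n,2)$ with $|\mathcal B_{\mathcal N}-f|\le1/3$. Set
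$$\mathcal F^{(i)}=i\,\mathcal N-i^2/2. \tag{1}$$
Only the output layer changes. Since $\mathcal B_{\mathcal F}^{(i)}=\frac12\mathcal B_{\mathcal N}^2-\frac12(\mathcal B_{\mathcal N}-i)^2$, the largest coordinate is indexed by the integer nearest to $\mathcal B_{\mathcal N}$. Hence $\mathcal B_{\mathcal F}$ separates the sets.

Lemma 15 excludes widths below $n$. It remains to exclude width one when $n=1$. By induction on the layers, such a network is constant, then affine, then constant, where some parts may be absent. Its bias part therefore cannot separate four points with alternating labels. $\square$

Fix a Borel distribution $\mathcal D$ on $\mathbb I^n\times[m]$, any norm, and a budget $\rho\ge0$. Let $\mathbb B(x,\rho)$ be the closed ball in that norm, intersected with $\mathbb I^n$. The adversarial accuracy $\mathrm{AA}(g)$ is the inner probability that $g\equiv y$ on $\mathbb B(x,\rho)$ for $(x,y)\sim\mathcal D$. Ties between scores count as errors. Let $\mathrm{AA}^*$ be the supremum over all maps $g:\mathbb I^n\to[m]$.

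**Corollary 5.** *Let $n,m\ge2$.*

1. *For every distribution, norm and budget, the supremum of $\mathrm{AA}$ over bias classifiers of width $n$ is $\mathrm{AA}^*$. It is attained if $\mathcal D$ has finite support.*
2. *For the maximum norm and $\rho=1/16$, there is a uniform distribution on finitely many labeled points, say $P$ of them, with $\mathrm{AA}^*=1$ and the following property. Every ordinary network of width at most $n$, and every bias classifier of width below $n$, has $\mathrm{AA}\le1-1/P$.*

*Proof.* Fix $g$ and $\varepsilon>0$. By inner regularity, there is a compact set $A$ of robustly classified pairs with $\mathcal D(A)\ge\mathrm{AA}(g)-\varepsilon$. The sets
$$K_i=\bigcup_{(x,i)\in A}\mathbb B(x,\rho)$$
are compact. They are disjoint because $g\equiv i$ on $K_i$. Theorem 4 now gives a bias classifier with accuracy at least $\mathcal D(A)$. For finite support, $\mathrm{AA}$ takes finitely many values, so the supremum is attained.

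For part 2, give label 1 to the center $o$ of the cube. Give label 2 to finitely many points of $\{\|x-o\|=1/4\}$ whose $\rho$-balls cover that set. Balls with different labels are disjoint, so $\mathrm{AA}^*=1$. By Lemmas 15 and 16, each of the stated classifiers fails on at least one ball. $\square$

**Remark 6.** Theorem 4 of [BC] therefore holds at width $\max(n,2)$, and at no smaller width if the exceptional set may be prescribed. Any open set containing the class boundaries can serve as that set, since its complement splits into disjoint compact classes.

## 4 Masks Make Narrow Networks Universal

In this section, we state the approximation theorem behind the upper bounds and derive its consequences.

### 4.1 Approximation up to a mask

**Theorem 7.** *Let $1\le m<n$, let $G:\mathbb R^n\to\mathbb R^m$ be $C^1$, and let $W\in\mathbb R^{m\times n}$ have rank $m$. For every $\varepsilon\in(0,1)$ there are $L$ and $\lambda_0$ with the following property. For every $\lambda\ge\lambda_0$, a network of width $n$ with $L$ hidden layers satisfies*
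$$\|\mathcal F(x)-G(x)-\lambda Wx\|\le\varepsilon,\qquad \|\mathcal J_{\mathcal F}(x)-\mathcal J_G(x)-\lambda W\|\le\varepsilon \tag{2}$$
*on $\mathbb I^n$. For smooth $G$, one can take $L=O(\varepsilon^{-2n})$, with a constant depending on $G$, $W$ and $n$.*

**Proof Idea.** For $m=n-1$ and large $\lambda$, the level sets of $G(x)+\lambda Wx$ are almost parallel lines. We slide every input along a polygonal approximation of its level set. A convex front sweeps across the cube, raising one vertex at a time. Inside the region swept in one step, the polygonal level sets are exactly parallel, so the sliding can be done at width $n$. The final position of the input gives the desired value. Appendix A contains the proof.

**Remark 8.** The mask cannot be omitted, because a scalar network of width $n$ obeys a maximum principle (Lemma 16). The condition $m<n$ cannot be relaxed to $m=n$. Otherwise, the argument below would contradict the lower bound in Theorem 3.

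### 4.2 Sufficiency in Theorem 3

Suppose first that $m<n$. By the Stone–Weierstrass theorem, polynomials in $x_1^2,\dots,x_n^2$ are dense in $C(\mathbb I^n)$. Choose such a polynomial map $p=\sum_\alpha c_\alpha x^\alpha$ with $\|p-f\|\le\varepsilon/3$. It has no term of degree one, so we may define
$$G(x)=\sum_\alpha\frac{c_\alpha}{1-|\alpha|}\,x^\alpha .$$
Euler's identity gives $G(x)-\mathcal J_G(x)x=p(x)$.

Apply Theorem 7 with error $\varepsilon/3$ and any $W$ of rank $m$. The mask cancels in $\mathcal F-\mathcal J_{\mathcal F}x$. Since $\|x\|\le1$, we obtain $\|\mathcal B_{\mathcal F}-p\|\le2\varepsilon/3$, and hence $\|\mathcal B_{\mathcal F}-f\|\le\varepsilon$.

If $m\ge n$, regard $f$ as a function on $\mathbb I^{m+1}$ that ignores the additional variables. Apply the first case and set those variables to zero. Remark 2 gives the required network of width $m+1$. $\square$

### 4.3 Random attack directions at minimum width

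For two classes, Theorem 14 of [BC] makes the FGSM direction uniformly random by adding a separate linear branch. The same property is available at minimum width without that branch.

**Corollary 9.** *Let $n\ge2$, and let $K_1,K_2\subset\mathbb I^n$ be disjoint and compact. There is a random network $\mathcal F:\mathbb I^n\to\mathbb R^2$ of width $n$ whose bias part always separates $K_1$ and $K_2$. For every fixed $(x,y)$, its FGSM direction $\operatorname{sign}\nabla_xL_{\mathrm{CE}}(\mathcal F(x),y)$ is uniform on $\{-1,1\}^n$.*

*Proof.* Draw $V$ uniformly from $\{-1,1\}^n$. Construct $\mathcal N$ in (1) as in Section 4.2, with $W=V^\top$. For large $\lambda$, (2) gives $\operatorname{sign}\nabla\mathcal N=V$ throughout the cube. The loss gradient is a positive multiple of $\nabla\mathcal N$ when $y=1$ and of $-\nabla\mathcal N$ when $y=2$. Both $V$ and $-V$ are uniform. $\square$

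## 5 Conclusion

The universality of the bias classifier extends to width $\max(n,m+1)$ for uniform approximation and to width $\max(n,2)$ for robust classification. Neither width can be reduced. For $n\ge2$, this gives a fixed width at which the bias part solves robust classification problems that the ordinary output cannot solve at any depth.

**Limitations and Future Research.** Our networks are very deep, have large weights, and assume exact arithmetic. We do not show that training finds them. It remains open whether every ordinary classifier with a margin can be converted to a bias classifier of width $n$ with only polynomial growth in depth.

## A Proof of Theorem 7

Put $d=n-1$. Extend the rows of $W$ to an invertible matrix $T$, and use coordinates $Tx=(u,t)\in\mathbb R^d\times\mathbb R$. Let $X=T\mathbb I^n$.

Express $G$ in these coordinates and pad it with zero components. Approximate it in $C^1(X)$ by a smooth map if necessary, and cut it off away from $X$. We may thus assume that $G:\mathbb R^n\to\mathbb R^d$ is smooth and that, for an integer $R$,
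$$\operatorname{supp}G\subset(-R,R)^n,\qquad X\subset[-R+1,R-1]^n.$$
It suffices to approximate $G(u,t)+\lambda u$ and its Jacobian on $X$. Discarding extra outputs and composing with $T$ changes the errors by at most a fixed factor. Implied constants below depend only on $G$, $R$ and $n$.

### A.1 Sliding into a polyhedron

**Lemma 10.** *Let $\ell_1,\dots,\ell_k$ be affine functions on $\mathbb R^n$ that strictly decrease in a direction $v$. Let $E=\{\xi:\ell_i(\xi)\le0\text{ for all }i\}$. Let $P_{E,v}(\xi)$ be the first point of the ray $\{\xi+sv:s\ge0\}$ in $E$. On any compact set, $P_{E,v}$ is computed by $k$ hidden layers of width $n$.*

*Proof.* First let $k=1$. Choose affine functions $\mu_2,\dots,\mu_n$ that have independent linear parts, are constant along $v$, and are positive on the compact set. The affine map $A=(-\ell_1,\mu_2,\dots,\mu_n)$ is invertible. Sliding preserves each $\mu_i$ and replaces $-\ell_1$ by its positive part. Thus
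$$P_{E,v}=A^{-1}\circ\operatorname{ReLU}\circ A.$$

In general, $\ell_i(\xi+sv)\le0$ holds on a half-line $s\ge s_i$. Applying the $k$ single slides in succession gives $\xi+\max(0,s_1,\dots,s_k)v$, as required. Adjacent affine maps merge into one. $\square$

### A.2 A sequence of convex fronts

Let $1/\delta$ be a positive integer and $Q=[-R,R]^d$. Let $\mathcal H$ consist of the affine functions
$$z_i-k\delta\quad(|k\delta|\le R),\qquad z_i-z_{i'}-k\delta\quad(i<i',\ |k\delta|\le2R),$$
where $k$ is an integer. Their zero sets cut $Q$ into the standard Kuhn triangulation $\mathcal T$. Each simplex has vertices $p_0,\dots,p_d\in\delta\mathbb Z^d$ with $p_i-p_{i-1}=\delta e_{\pi(i)}$ for a permutation $\pi$.

Enumerate the vertices of $\mathcal T$ as $z^1,\dots,z^\nu$. Let $\chi_k$ be affine on each simplex, equal to 1 at $z^k$, and equal to 0 at the other vertices. Then $\sum_k\chi_k=1$. Define
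$$c=\frac1{2|\mathcal H|},\qquad q=c\sum_{\ell\in\mathcal H}|\ell|,\qquad\eta=\frac{c\delta}{4d}.$$

Let $\phi_0$ be $q$ plus the constant for which $\max_Q\phi_0=-R-1$. Raise the vertices cyclically:
$$\phi_j=\phi_{j-1}+\eta\chi_{k(j)},\qquad k(j)\equiv j\pmod\nu. \tag{3}$$
Each full cycle raises the whole graph by $\eta$. Stop at the first multiple $N$ of $\nu$ with $\min_Q\phi_N>R$.

For $\sigma\in\mathcal T$, a subscript $\sigma$ denotes the affine extension of a function from $\sigma$.

**Lemma 11.** *The partial derivatives of every $\phi_j$ have absolute value at most 1. Moreover, $\phi_j(z)>\phi_{j,\sigma}(z)$ for every vertex $z\notin\sigma$.*

*Proof.* Up to a constant, $\phi_j=q+\eta\chi$, where $\chi$ is affine on simplices and has vertex values in $\{0,1\}$. Each simplex has an edge $\delta e_i$ for every $i$, so $|\partial_i\chi|\le1/\delta$. Together with $|\partial_iq|\le1/2$, this proves the first assertion.

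For the second, observe that
$$q(z)-q_\sigma(z)=2c\sum|\ell(z)|,$$
where the sum is over the $\ell\in\mathcal H$ whose sign at $z$ is opposite to their sign inside $\sigma$. There is at least one such $\ell$, and each has $|\ell(z)|\ge\delta$.

Let $p_0$ be the first vertex of $\sigma$ and put $r=\|z-p_0\|$. If $r\ge2\delta$, a facet of the cube $p_0+[0,\delta]^d$ gives a term of size at least $r-\delta\ge r/2$. If $r=\delta$, any term has size at least $r/2$. Hence $q(z)-q_\sigma(z)\ge cr$.

The functions $\chi$ and $\chi_\sigma$ agree at $p_0$ and are $d/\delta$-Lipschitz. Therefore
$$\phi_j(z)-\phi_{j,\sigma}(z)\ge cr-2\eta dr/\delta=cr/2>0.\qquad\square$$

Since $|\mathcal H|=O(\delta^{-1})$, we have $1/\eta=O(\delta^{-2})$. The oscillation of $q$ on $Q$ is at most $dR$. Consequently,
$$N=O(\delta^{-d-2}),\qquad|\mathcal T|=O(\delta^{-d}). \tag{4}$$

### A.3 Interpolation between the fronts

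Let $\Omega=\{(z,t):z\in Q,\ \phi_0(z)\le t\le\phi_N(z)\}$. It contains $[-R,R]^n$. Define
$$G_j(z)=\sum_k\chi_k(z)\,G\big(z^k,\phi_j(z^k)\big),\qquad g_j=\frac{G_j(z^{k(j)})-G_{j-1}(z^{k(j)})}{\eta}.$$
The support condition gives $G_0=G_N=0$. Only one vertex changes in step $j$, so
$$G_j-G_{j-1}=(\phi_j-\phi_{j-1})\,g_j.$$
It follows that the continuous function
$$\widehat G(z,t)=\sum_{j=1}^Ng_j\big(\min(t,\phi_j(z))-\min(t,\phi_{j-1}(z))\big)$$
satisfies $\widehat G(z,\phi_j(z))=G_j(z)$, and
$$\widehat G(z,t)=G_{j-1}(z)+(t-\phi_{j-1}(z))\,g_j\quad\text{if }\phi_{j-1}(z)\le t\le\phi_j(z). \tag{5}$$

For each $j$ and each $\sigma$ containing $z^{k(j)}$, put
$$S_{j,\sigma}=\{(z,t):z\in\sigma,\ \phi_{j-1}(z)\le t\le\phi_j(z)\}.$$

**Lemma 12.** *The sets $S_{j,\sigma}$ are simplices that cover $\Omega$. On each of them, $\widehat G$ is affine and*
$$\|\widehat G-G\|+\|\mathcal J_{\widehat G}-\mathcal J_G\|=O(\delta).$$

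*Proof.* Suppose $t>\phi_0(z)$, and take the first $j$ with $t\le\phi_j(z)$. Then $\chi_{k(j)}(z)>0$, so every simplex containing $z$ has $z^{k(j)}$ as a vertex. This proves coverage above the bottom graph, and the bottom graph is covered by taking limits.

The set $S_{j,\sigma}$ is the simplex whose vertices are $(p,\phi_j(p))$, for the vertices $p$ of $\sigma$, together with $(z^{k(j)},\phi_{j-1}(z^{k(j)}))$. By (5), $\widehat G$ is affine there and equals $G$ at these vertices.

By Lemma 11, the simplex has diameter $O(\delta)$. Its edges include $\eta e_n$ and $\delta(e_i+s_ie_n)$ for $i\le d$, with $|s_i|\le1$. For any edge $h$ and any point $\xi$ of the simplex, integration along the edge gives
$$\|(\mathcal J_{\widehat G}-\mathcal J_G(\xi))h\|=O(\delta)\|h\|.$$
Apply this first to the vertical edge and then to the other listed edges. This bounds every column of the Jacobian error by $O(\delta)$. Integrating from a vertex gives the value bound. $\square$

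In particular, $\|\widehat G\|$ and $\|\mathcal J_{\widehat G}\|$ are bounded by a constant $M$ independent of $\delta$.

### A.4 The network

Keep $\delta$ fixed and put $\theta=1/\lambda$. Define
$$\Psi(z,t)=\big(z-\theta\widehat G(z,t),\,t\big),\qquad v_j=(-\theta g_j,\,1).$$
By (5), the curve $t\mapsto\Psi(z,t)$ has velocity $v_j$ between heights $\phi_{j-1}(z)$ and $\phi_j(z)$.

**Lemma 13.** *For all sufficiently small $\theta>0$, a network $\mathcal N$ of width $n$ with $N|\mathcal T|$ hidden layers satisfies*
$$\mathcal N(\Psi(z,t))=z\qquad\text{for all }(z,t)\in\Omega.$$

*Proof.* Fix $j\in[N]$ and $\sigma\in\mathcal T$. For small $\theta$, the points $\Psi(p,\phi_j(p))$, with $p$ a vertex of $\sigma$, lie on the graph of a unique affine function $a_{j,\sigma}$. This function tends to $\phi_{j,\sigma}$ as $\theta\to0$. Set
$$\ell_{j,\sigma}(u,t)=a_{j,\sigma}(u)-t.$$

Choose $\theta$ small enough that, for all $j$ and $\sigma$:

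- $\ell_{j,\sigma}(\Psi(p,\phi_j(p)))<0$ for every vertex $p\notin\sigma$;
- $\ell_{j,\sigma}$ strictly decreases in each direction $v_i$, $i\in[N]$.

These are finitely many strict inequalities. They hold at $\theta=0$, the first by Lemma 11 and the second because the derivative is then $-1$.

The map $z\mapsto\Psi(z,\phi_j(z))=(z-\theta G_j(z),\phi_j(z))$ is affine on each simplex. The first condition therefore gives
$$\ell_{j,\sigma}\big(\Psi(z,\phi_j(z))\big)\le0,\quad\text{with equality exactly when }z\in\sigma. \tag{6}$$
By the second condition, $t\mapsto\ell_{j,\sigma}(\Psi(z,t))$ is strictly decreasing. Let $E_j=\{\ell_{j,\sigma}\le0\text{ for all }\sigma\in\mathcal T\}$. For $(z,t)\in\Omega$, we conclude that
$$\Psi(z,t)\in E_j\iff t\ge\phi_j(z). \tag{7}$$

Write $P_j=P_{E_j,v_j}$. We claim that, whenever $\phi_{j-1}(z)\le t\le\phi_N(z)$,
$$P_j(\Psi(z,t))=\Psi\big(z,\max(t,\phi_j(z))\big). \tag{8}$$
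If $t\ge\phi_j(z)$, the point is already in $E_j$. Otherwise,
$$\Psi(z,t)+sv_j=\Psi(z,t+s)\qquad\text{for }0\le s\le\phi_j(z)-t.$$
By (7), this segment first enters $E_j$ at its endpoint. This proves (8).

Iterating (8) and using $G_N=0$ gives
$$P_N\circ\cdots\circ P_1(\Psi(z,t))=\Psi(z,\phi_N(z))=(z,\phi_N(z)).$$
Realize each $P_j$ by Lemma 10, using one fixed ordering of $\mathcal T$, and output the first $d$ coordinates. $\square$

*Proof of Theorem 7.* Assume also that $\theta M\le1/2$. For $(u,t)\in X$, the map $z\mapsto u+\theta\widehat G(z,t)$ is a contraction of $Q$ into itself. Its fixed point satisfies
$$\Psi(z,t)=(u,t),\qquad\|z-u\|\le\theta M.$$
Thus the finitely many sets $\Psi(S_{j,\sigma})$ cover $X$.

Take $\mathcal F=\lambda\mathcal N$. Lemma 13 gives the exact identity
$$\mathcal F(u,t)-\lambda u=\lambda(z-u)=\widehat G(z,t). \tag{9}$$
On $S_{j,\sigma}$, the map $\Psi$ is affine, with Jacobian within $\theta M$ of the identity. Its image is therefore a full-dimensional simplex. On that image, the left side of (9) is affine with Jacobian
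$$\mathcal J_{\widehat G}\,\mathcal J_\Psi^{-1}=\mathcal J_{\widehat G}+O(\theta).$$

By Lemma 12 and $\|z-u\|\le\theta M$, both errors in (2) are $O(\delta+\theta)$. This holds for each of these simplices at each of its points in $X$. Choose $\delta$ to be of order $\varepsilon$ and sufficiently small, and then choose $\lambda_0$ sufficiently large. The number of layers does not depend on $\lambda$. By (4), it is $O(\delta^{-2d-2})=O(\delta^{-2n})$. $\square$

**Remark 14 (backpropagation at kinks).** Freeze the gates at a point $\Psi(z,t)\in X$, counting a zero preactivation as inactive. Each layer then acts as the identity or as the affine projection along $v_j$ onto $\{\ell_{j,\sigma}=0\}$.

Let $j_0$ be the first index with $t\le\phi_{j_0}(z)$. Let $\sigma^*$ be the last simplex containing $z$ in the fixed ordering. In the blocks $P_j$ with $j<j_0$, all gates are active. By (6), in each block with $j\ge j_0$, the last inactive gate belongs to $\sigma^*$.

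A composition of projections along one direction equals the last projection. Hence each frozen block with $j\ge j_0$ projects onto $\{\ell_{j,\sigma^*}=0\}$ along $v_j$. By (8), the frozen network agrees with $\mathcal F$ on $\Psi(S_{j_0,\sigma^*})$. This simplex contains the given point, so (2) also holds for the Jacobian returned by backpropagation. Setting input variables to zero, as in Section 4.2, preserves this conclusion.

## B Proofs of the Lower Bounds

### B.1 The input dimension

Let $o$ be the center of $\mathbb I^n$, and put
$$K_1=\{\|x-o\|\le1/16\},\qquad K_2=\{\|x-o\|=1/4\}.$$

**Lemma 15.** *If $\mathcal F$ has width below $n$, then $\mathcal B_{\mathcal F}$ takes the same value at a point of $K_1$ and a point of $K_2$.*

*Proof.* Choose $0\ne v\in\ker W_1$. The network, viewed on $\mathbb R^n$, is invariant under translations along $v$. Choose $x\in K_1$ near which $\mathcal F(\xi)=J\xi+B$. Invariance implies $Jv=0$, and the same affine formula holds near every point of $x+\mathbb Rv$. This line meets $K_2$. $\square$

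The next lemma is known (Johnson, 2019; Beise et al., 2021). We include its short proof.

**Lemma 16.** *A scalar network of width at most $n$ satisfies $\mathcal F(o)\le\max_{K_2}\mathcal F$. Consequently, no ordinary network of width at most $n$ separates $K_1$ from $K_2$.*

*Proof.* Pad all hidden layers to width $n$. Perturb their matrices to be invertible and the output row to be nonzero. Replace ReLU by $\max(s,\alpha s)$ with small $\alpha>0$.

The resulting function is a homeomorphism of $\mathbb R^n$ followed by a nonconstant affine function. It has no local maximum, so it satisfies the inequality. Letting the perturbations tend to zero proves the first assertion. Apply it to $\mathcal F^{(1)}-\mathcal F^{(2)}$ for the second. $\square$

### B.2 The output dimension

**Lemma 17.** *For every $n,m\ge1$, there are a continuous $f:\mathbb I^n\to\mathbb R^m$ and $\varepsilon_0>0$ such that no network of width at most $m$ satisfies $\|\mathcal B_{\mathcal F}-f\|\le\varepsilon_0$ on $\mathbb I^n$.*

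*Proof.* By Remark 2, it suffices to treat $n=1$ and then let the target depend only on the first coordinate.

Consider $m+2$ points in $\mathbb R^{m+1}$, each with a line through it. Call this configuration a *star* if the points are affinely independent and every line meets the interior of their convex hull. Being a star is preserved by translations, and by sufficiently small changes in the points and line directions.

**The target.** For $i=0,\dots,m+1$, put $s_i=i+2$ and $u_i=(s_i^2,\dots,s_i^{m+1})\in\mathbb R^m$. The points $(s_i,u_i)$ are affinely independent by the Vandermonde determinant. Choose an interior point $(s_*,u_*)$ of their convex hull with $s_*\ne s_i$ for all $i$.

Hermite interpolation gives a polynomial map $U:\mathbb R\to\mathbb R^m$ with
$$U(s_i)=u_i,\qquad U'(s_i)=\frac{u_*-u_i}{s_*-s_i}.$$
All these tangents to the graph of $U$ pass through $(s_*,u_*)$, so they form a star. Define $f(t)=U'(1/t)$ for $1/(m+4)\le t\le1$, and extend $f$ to $[0,1]$ by a constant.

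**An approximating network gives a star.** Suppose $\mathcal F$ has width at most $m$ and $\|\mathcal B_{\mathcal F}-f\|\le\varepsilon$. On $[1,m+4]$, define
$$V(s)=s\,\mathcal F(1/s),\qquad C(s)=(s,V(s)).$$
The function $V$ is continuous and piecewise affine, with $V'(s)=\mathcal B_{\mathcal F}(1/s)$ almost everywhere. Hence
$$\|V'-U'\|\le\varepsilon\ \text{ a.e.},\qquad\|V-U-(V(1)-U(1))\|\le(m+3)\varepsilon.$$

Choose $s_i'$ within $\varepsilon$ of $s_i$ so that every neuron is an affine function of $t$ near $t_i=1/s_i'$. This excludes only finitely many choices. If $\varepsilon$ is below a constant depending only on $U$, the points $C(s_i')$ and their tangent lines form a star.

Since $C(s_i')=s_i'\,(1,\mathcal F(t_i))$, the vectors $(1,\mathcal F(t_i))$ span $\mathbb R^{m+1}$. Thus the values $\mathcal F(t_i)$ affinely span $\mathbb R^m$.

**Every neuron is active at every $t_i$.** We prove by downward induction on $l$ that a single affine map $A_l$ satisfies
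$$\mathcal F(t)=A_l(x_l(t))\quad\text{near all of }t_0,\dots,t_{m+1}. \tag{10}$$
For $l=L$, this is the definition of the output layer.

Assume (10) for some $l\ge1$. The map $A_l$ is onto $\mathbb R^m$, and $n_l\le m$, so $A_l$ is invertible. Each neuron $h$ of layer $l$ therefore satisfies
$$h(t)=\langle a,\mathcal F(t)\rangle+b$$
near all the $t_i$, with the same $a\ne0$ and $b$.

Define the nonzero linear function $\psi(s,u)=bs+\langle a,u\rangle$. Near each $s_i'$,
$$\psi(C(s))=s\,h(1/s)\ge0.$$
Thus $\psi$ is nonnegative at the vertices of the star and strictly positive in the interior of their convex hull.

Suppose $h(t_i)=0$. Since $h$ is affine and nonnegative near $t_i$, it vanishes in a neighborhood of $t_i$. Then $\psi$ vanishes on the tangent line at $C(s_i')$. That line meets the interior of the convex hull, which is a contradiction.

All neurons of layer $l$ are therefore strictly positive at every $t_i$. Near these points, $x_l=W_lx_{l-1}+b_l$, which proves (10) for $l-1$.

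At $l=0$, we obtain one formula $\mathcal F(t)=\alpha t+\beta$ near all the $t_i$. The points $C(s_i')=(s_i',\alpha+\beta s_i')$ are then collinear. This contradicts their affine independence, since $m+2\ge3$. $\square$

*Necessity in Theorem 3.* Apply Lemma 15 to a continuous target whose first coordinate is 0 on $K_1$ and 1 on $K_2$. Every network of width below $n$ has error at least $1/2$. Lemma 17 excludes every width at most $m$. Hence $w\ge\max(n,m+1)$. $\square$
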